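# THE SIGN TABLES OF ACTIVE-CONSTRAINT LOGIC

Claude

*Autonomous unpublished manuscript*

## SYMBOLS

| Symbol | Meaning |
|---|---|
| $m$ | Number of constraints satisfied as equalities |
| $G$ | Gram matrix of the normalized constraint gradients |
| $\bar\lambda$ | Multipliers of the constraints taken singly |
| $S$ | Trial active set |
| $\lambda(S)$ | Projection multipliers for $S$, with zeros outside $S$ |
| $T$ | Sign table |
| $M,\ b$ | General matrix and vector used in place of $G,\ \bar\lambda$ |
| $y_j(Z)$ | Sum of the entries of row $j$ of an array $y$ over the columns $Z$ |

## 1. INTRODUCTION

Rules for screening inequalities in gradient projection work largely with the signs of multipliers. When $m$ constraints hold as equalities, there is one multiplier for each member of each trial active set, or $m2^{m-1}$ in all. An assignment of a sign to every one of them will be called a sign table. A rule based on signs has to be correct only on the tables which some problem produces, and it is therefore of interest to know which tables these are.

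Das (Ref. 1) worked with such tables for three constraints. His Appendix C runs through sign assignments, discards those which contradict an inequality among the multipliers, and finds one desired active set in each survivor. He did not ask whether the survivors occur, or how much ruling out is needed before only those which occur are left. The second question is the subject of the present work.

The same tables appear in the theory of linear complementarity. Stickney and Watson (Ref. 2) regarded them as orientations of a cube, now called unique sink orientations (Ref. 3), and determined which ones arise from P-matrices when $m=3$. For general $m$, Gärtner, Morris and Rüst (Ref. 4) showed that the Holt-Klee condition is necessary. Gao, Gärtner and Lamperski (Ref. 5) found a further necessary condition for symmetric positive definite matrices. Both conditions can be checked in time polynomial in the length of the table. Weber and Gärtner (Ref. 6) settled realizability within one special family.

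Foniok, Gärtner, Klaus and Sprecher (Ref. 7) proved that P-matrices produce $2^{\Theta(m^3)}$ tables. The absence of a finite list of forbidden subproblems is, to the writer's recollection, treated by Klaus (Ref. 8); its prototype for oriented matroids is Ref. 9. Boege, Selover and Zubkov (Ref. 10) discuss the complexity of a related problem for partial lists of signs of principal minors. No superpolynomial lower bound for recognizing a complete table of multiplier signs, even a conditional one, is known to the writer.

Two main results are obtained here.

(i) For every large $m$ there is a table which no problem produces, although any $2^{cm}$ of its entries are produced together by some problem. Here $c>0$ is an absolute constant.

(ii) Under the exponential-time hypothesis, no algorithm decides in time $2^{o(m^3/\log m)}$ whether a completely written table occurs. Standard methods decide this in time $2^{O(m^3)}$.

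Both results also hold for P-matrices. Under the same hypothesis, therefore, no polynomial-time test on the table can complete the conditions of Refs. 1, 4 and 5.

The main difficulty is that the entire table must be written down without knowing the solution of the problem it encodes. Mnëv and Shor (Refs. 11 and 12) met this difficulty for point configurations, and two devices are adapted from that theory. The order of the unknowns is fixed beforehand, and an exact relation is enclosed between two strict ones. What is needed in addition is economy: $m$ constraints must carry of order $m^2$ unknowns with of order $m$ hidden digits each. The use of a routing network follows Ref. 13, and Ref. 14 is an earlier source of natural problems with quasi-polynomial complexity.

Chapter 2 reviews the multipliers and gives the upper bound. Chapter 3 contains two lemmas. The main construction is in Chapter 4 and is calibrated in Chapter 5. Results (i) and (ii) are proved in Chapters 6 and 7.

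## 2. REVIEW OF PROJECTION MULTIPLIERS

Let the columns of $g_x$ be $m$ independent constraint gradients of unit length, and let $f_x$ be the gradient of the objective. Put $G=g_x^Tg_x$ and $\bar\lambda=-g_x^Tf_x$. Every positive definite $G$ with unit diagonal, together with any $\bar\lambda$, arises in this way.

More generally, let $M$ be a P-matrix, that is, a matrix with positive principal minors, and let $b$ be a vector. Define

$$\lambda_S(S)=M_{SS}^{-1}b_S,\qquad \lambda_i(S)=0\quad(i\notin S).\tag{1}$$

For $(M,b)=(G,\bar\lambda)$ these are the projection multipliers.

**Definition.** A *sign table* assigns $T(S,i)\in\{+,-\}$ to each pair with $i\in S\subseteq\{1,\dots,m\}$. A collection of entries is *realizable* if it agrees with the signs of $\lambda_i(S)$ for some $(G,\bar\lambda)$. It is *realizable with nearly orthogonal gradients* if $G$ can be taken arbitrarily close to the identity. It is *P-realizable* if some pair $(M,b)$ gives these signs.

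Zero signs are not permitted, and no information about $G$ accompanies the table.

**Lemma 1.** For $j\notin S$, the sign of $\lambda_j(S\cup\{j\})$ is the sign of

$$b_j-\sum_{i\ne j}M_{ji}\lambda_i(S).\tag{2}$$

**Proof.** Elimination of the variables in $S$ shows that expression (2) equals $\lambda_j(S\cup\{j\})$ times the Schur complement of $M_{SS}$ in $M_{S\cup\{j\},S\cup\{j\}}$. This factor is a ratio of principal minors and is positive. ∎

The following result of Renegar (Ref. 15) is used. Solvability over the reals of $s$ polynomial inequalities of degree at most $d\ge2$ in $k$ unknowns, with integer coefficients of at most $\beta$ bits, can be decided in $\beta^{O(1)}(sd)^{O(k)}$ bit operations.

**Theorem 1.** Realizability and P-realizability of a table can each be decided in time $2^{O(m^3)}$.

**Proof.** Require the principal minors to be positive and the Cramer numerators in eqn. (1) to have the prescribed signs. This gives $O(m2^m)$ inequalities of degree at most $m$ in $O(m^2)$ unknowns, with coefficients of $O(m\log m)$ bits. ∎

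## 3. TRIANGULAR PROBLEMS

Suppose $M$ is lower triangular with unit diagonal. Then

$$\lambda_i(S)=b_i-\sum_{k<i}M_{ik}\lambda_k(S),\qquad i\in S.$$

Such a problem is specified by giving each multiplier, when its constraint is present, as an affine function of the earlier multipliers.

**Lemma 2.** The nonzero signs of a triangular problem are realizable with nearly orthogonal gradients.

**Proof.** For $\xi>0$ let $D=\mathrm{diag}(\xi,\xi^2,\dots,\xi^m)$ and $\bar\lambda=Db$. Let $G$ be symmetric with unit diagonal and $G_{ik}=\xi^{i-k}M_{ik}$ for $i>k$. As $\xi\to0$, $G$ tends to the identity and $D^{-1}GD$ tends to $M$. Since

$$G_{SS}^{-1}\bar\lambda_S=D_{SS}\,[(D^{-1}GD)_{SS}]^{-1}b_S,$$

all nonzero signs are retained for small $\xi$. ∎

A table will be called *triangular* if $T(S,i)$ depends only on $i$ and on the members of $S$ preceding $i$.

Such a table always survives the tests of Ref. 1. Those tests require, for $S'\subsetneq S$, some $j\in S\setminus S'$ with $T(S,j)=T(S'\cup\{j\},j)$, and the first member of $S\setminus S'$ serves. A triangular table also has exactly one desired active set, found by deciding the constraints in order.

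**Lemma 3.** If $k$ affine functions take all $2^k$ strict sign patterns on a set of points, they vanish together at a point of its convex hull.

**Proof.** Choose one point for each pattern, and pair the points whose patterns differ only in the last sign. Each joining segment contains a zero of the last function, at which the other signs are unchanged. Apply induction to these $2^{k-1}$ points. ∎

## 4. TABLES FOR SUM SYSTEMS

### 4.1 Introduction

A family of binary strings has a *circuit of size $w$* if there is a NAND circuit, with at most $w$ inputs and gates, which accepts a string for some setting of auxiliary inputs exactly when the string is in the family. Sets are given by indicator strings and integers in binary.

**Definition.** A *sum system* consists of the following.

- Rows $1,\dots,q$ and a set $P$ of columns. Each column $c$ has a side $\epsilon_c=\pm1$. The parts of $Z\subseteq P$ on the two sides are $Z^+$ and $Z^-$.
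- An integer model array $y^0$ and a positive integer bound $B$ on its magnitudes.
- Families $\mathcal F_1,\mathcal F_2$ of subsets of $P$, given by circuits, with $y_j^0(Z)\ne0$ for all $j$ and all $Z\in\mathcal F_1$.

A pair $(j,Z)$ with $Z\in\mathcal F_1$ is a *test of the first kind*. With $Z\in\mathcal F_2$ it is a *test of the second kind*.

A real array $y$ is *admissible* if $|y_{jc}|\le B$ and the quantities

$$y_{jc},\qquad y_{jc}-y_{j'c},\qquad y_j(Z)\quad(Z\in\mathcal F_1)$$

have the same signs as for $y^0$, zeros included. It *passes* a test of the second kind if

$$y_j(Z)+\kappa\,[y_j(Z^+)-y_j(Z^-)]^2>0,\qquad \kappa=\frac1{32q|P|B}.\tag{3}$$

A real array $y$ is a *weak solution* if it satisfies three conditions:

- $y_{jc}=y_{j'c}$ whenever $y^0_{jc}=y^0_{j'c}$.
- $y_j(Z)$ has the sign of $y^0_j(Z)$ in every test of the first kind.
- $\max\{y_j(Z^+),y_j(Z^-)\}>0$ in every test of the second kind.

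**Theorem 2.** A sum system with circuits of size $w$ determines a triangular table $T$ on $m=O(q+|P|+w)$ constraints. Each entry is computable in time polynomial in $m$ and $\log B$, and is attached to at most one test of the second kind. Moreover:

(i) For every admissible $y$, the entries other than those attached to tests which $y$ fails are together realizable with nearly orthogonal gradients.

(ii) If $T$ is P-realizable, the sum system has a weak solution.

The proof occupies the next three sections.

### 4.2 The Constraints

Fix an admissible $y$. A triangular problem is defined by listing groups of constraints in order. The name of a constraint also denotes its multiplier. The formulas apply when the constraint is in $S$; otherwise its multiplier is zero.

**Switches.** A switch has multiplier 1. The switches are:

- a unit switch $e$;
- row selectors $s_j$, and two switches $z_c,t_c$ for each column;
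- a kind switch $v$;
- trimming switches $\pi_c$ for $c\in P$, and $\pi_*$;
- the auxiliary switches of the circuit described below.

Each switch $a\ne e$ has a companion switch $\bar a$, and the equation $a+\bar a-e=0$ is recorded.

Put $Z=\{c:z_c=1\}$. A circuit of size $O(q+|P|+w)$ checks that exactly one $s_j$ is 1, that $t_c=z_c(1-v)$ for each $c$, and that $Z\in\mathcal F_1$ if $v=1$ while $Z\in\mathcal F_2$ if $v=0$. It does not read the trimming switches.

Give each auxiliary input and each gate a switch. For a gate $g$ with inputs $a,a'$, introduce one more switch $g'$ and record

$$a+a'+2g-g'-2e=0.$$

When $e=1$, this can be satisfied exactly when $g=\mathrm{NAND}(a,a')$. Record also that the output equals $e$. The recorded equations are only a list of linear expressions; a general $S$ need not satisfy them.

**Pairs.** For each column introduce two constraints with

$$h_c,\ h_c'=1\pm\frac1{4qB}\sum_jy_{jc}s_j .$$

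Put

$$\beta=\frac1{16|P|}\sum_c\epsilon_c(h_c-h_c'),\qquad \tau_c=\pi_c-\bar\pi_c,\qquad\tau_*=\pi_*-\bar\pi_* .$$

With a small number $0<\rho\le1/8$, introduce next

$$k_c,\ k_c'=1\pm(\epsilon_c\beta+\rho\tau_c),\qquad d_+,\ d_-=1\pm\beta .$$

Record the equations

$$h_c+h_c'-2t_c=0,\qquad k_c+k_c'-2z_c=0,\qquad d_++d_--2\bar v=0.\tag{4}$$

Let $I$ be the set of switches and pair members. For every $S$ one has $|\beta|\le1/8$, and every member of $S\cap I$ has its multiplier in $[3/4,5/4]$. If $S\cap I=\{i\}$, the multiplier of $i$ is 1.

Let $E_1,E_2,\dots$ be the left sides of the recorded equations. A pair has sum 2 when both members are present, and a sum in $[3/4,5/4]$ when one is present. Hence each $E_t$ is zero or has magnitude in $[3/4,4]$, and its sign depends only on $S$.

Put $\Lambda=8(q+4)$ and $C=\sum_t\Lambda^tE_t$. If some $E_t$ is nonzero, then $C$ has the sign of the last such term, and $|C|\ge\Lambda/2$.

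Define linear forms in the multipliers of $I$:

$$\begin{aligned}
F_*&=C+\rho^2\tau_*,\\
F_\pm&=F_*+v+d_\pm,\\
F_c&=F_{\epsilon_c}-k_c &&(c\in P),\\
F_j&=F_*+\sum_{j'\ne j}s_{j'}+\frac1{4|P|B}\sum_cy_{jc}k_c &&(1\le j\le q).
\end{aligned}\tag{5}$$

Let $r$ range over these $R=3+|P|+q$ forms, and let $N_{ri}$ be the coefficient of $i\in I$ in $F_r$.

The sign of $N_{ri}-N_{r'i}$ is the same for every admissible $y$ and every $\rho$. Indeed, only the case $i=k_c$ involves $y$. There the coefficients of $F_r-F_*$ are $-1$, $0$ and the numbers $y_{jc}/(4|P|B)$, whose order is fixed by admissibility.

**Links and anchor.** Let $\sigma$ be the sum of the multipliers in $I$, and put $\gamma=1/(8|I|)$. Choose $\delta>0$ so that $|\delta F_r|\le\gamma/8$ for all $r$ and $S$. Introduce one link $a_r$ for each form, and then an anchor $o$:

$$a_r=1+\gamma(\sigma-1)-\delta F_r,\qquad o=1-\alpha,\qquad\text{where }\alpha=\sum_ra_r.$$

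A link which is present has its multiplier in $[3/4,5/4]$.

**Observers.** Put

$$\psi_r=-1+o+\alpha+\delta F_r,\qquad \chi=\sigma+\frac{o-\alpha}{8R}.$$

The last constraints are two observers for each form,

$$U_r=\psi_r+\eta\chi,\qquad L_r=\psi_r-\eta\chi .$$

Take $\eta>0$ so small that both have the sign of $\psi_r$ whenever $\psi_r\ne0$. Observers do not affect one another. The total number of constraints is $O(q+|P|+w)$.

### 4.3 The Signs

Members of $I$ and links always have positive multipliers. For the forms (5) there are three cases.

(a) $S\cap I$ is empty. All forms vanish.

(b) Some recorded equation fails. Since $|F_r-C|<q+4$, all forms have the sign of $C$. This includes every case with $|S\cap I|=1$, because each member of $I$ occurs in an equation.

(c) $S\cap I$ is nonempty and all equations hold. Then $e=1$, since otherwise the companion equations and eqn. (4) would make $S\cap I$ empty. The switches therefore encode a test $(j,Z)$, and a pair is present exactly when its switch in eqn. (4) is present.

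In case (c), $\beta=0$ for a test of the first kind, and $\beta=\kappa[y_j(Z^+)-y_j(Z^-)]$ for one of the second kind. Substitution gives

$$F_*=\rho^2\tau_*,\qquad F_c=-\rho\tau_c+\rho^2\tau_*\quad(c\in Z),\tag{6}$$

where each $\tau$ is $\pm1$. The forms $F_\pm$, $F_c$ for $c\notin Z$, and $F_{j'}$ for $j'\ne j$ are positive. Finally,

$$4|P|B\,F_j=y_j(Z)+\beta\,[y_j(Z^+)-y_j(Z^-)]+O(\rho).$$

Choose $\rho$ sufficiently small. In a test of the first kind, $F_j$ then has the sign of $y^0_j(Z)$. In a test of the second kind which $y$ passes, $F_j$ is positive.

If $o\in S$, then $\psi_r=\delta F_r$. The remaining signs are as follows.

| Links in $S$ | $S\cap I$ | Sign of $o$, if $o\in S$ | Sign of $\psi_r$, if $o\notin S$ |
|---|---|---|---|
| None | Any | $+$ | $-$ |
| Two or more | Any | $-$ | $+$ |
| $a_{r'}$ alone | Empty | $+$ | $-$ |
| $a_{r'}$ alone | Two or more members | $-$ | $+$ |
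| $a_{r'}$ alone | $\{i\}$ | That of $F_{r'}$, by (b) | That of $N_{ri}-N_{r'i}$ |

The last three rows follow from the respective formulas

$$o=\gamma(1-\sigma)+\delta F_{r'},\qquad \psi_r=\gamma(\sigma-1)+\delta(F_r-F_{r'}).$$

Where $\psi_r=0$, the observers are decided by $\chi$. If $S$ meets $I$, then $\chi>0$, because $\sigma\ge3/4$ and $|o-\alpha|<4R$. If $S$ misses $I$ and contains $o$, then $\chi=(1-2\alpha)/(8R)$. This is positive without links and negative with them.

An entry for $U_j$ or $L_j$ is *attached* to $(j,Z)$ if $o\in S$ and $S\cap I$ encodes this test of the second kind. Give all attached entries the sign $+$, and give every other entry the sign found above.

This defines a triangular table $T$ without reference to $y,\rho,\delta$ or $\eta$. Each entry is computed by checking the recorded equations and consulting $y^0$. Lemma 2 now gives part (i) of Theorem 2.

### 4.4 Recovery of a Weak Solution

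Let an arbitrary P-matrix and vector realize $T$. Nothing is assumed about zeros or magnitudes of their entries.

By Lemma 1, the signs of each observer, on sets $S$ containing no observers, are those of one affine function evaluated at $\lambda(S)$. Its constant term is negative, as $S=\varnothing$ shows. Scale this term to $-1$. Denote the resulting coefficients for $U_r$ and $L_r$ by $U_{ri}$ and $L_{ri}$.

Three kinds of set are examined. In each, the table makes all components of $\lambda(S)$ on $S$ positive.

(a) At $S=\{o\}$, every $L_r$ is negative and every $U_{r'}$ is positive. Subtraction gives

$$L_{ro}<U_{r'o}\qquad\text{for all }r,r'.\tag{7}$$

(b) At $S=\{a,o\}$, with $a$ a link, these signs are reversed. Subtraction and eqn. (7) give

$$L_{ra}>U_{r'a}\qquad\text{for all }r,r'.\tag{8}$$

(c) Let $i\in I$ and $N_{ri}=N_{r'i}$. At $S=\{i,a_r\}$, $L_r$ is negative and $U_{r'}$ is positive. Subtraction and eqn. (8) give

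$$L_{ri}<U_{r'i}.\tag{9}$$

For each $i\in I$, group the forms by the value of $N_{ri}$. For $i=o$, put all forms in one group. By eqns. (7) and (9), each group admits a number lying above all its $L_{ri}$ and below all its $U_{ri}$. Call this common number $\hat N_{ri}$, and put

$$\hat F_r(p)=-1+\sum_{i\in I\cup\{o\}}\hat N_{ri}p_i .$$

At nonnegative points supported on $I\cup\{o\}$, $\hat F_r$ lies between the functions of its two observers. It therefore has their sign whenever they agree.

Furthermore, the $\hat F_r$ inherit every equality between corresponding coefficients of the forms (5). Thus there are numbers $\omega_c$ and $Y_{jc}$ such that

$$\hat F_c=\hat F_{\epsilon_c}-\omega_c\,p_{k_c},\qquad
\hat F_j=\hat F_*+\sum_cY_{jc}\,p_{k_c}+(\text{terms in }p_{s_{j'}},\ j'\ne j).\tag{10}$$

Here $Y_{jc}=Y_{j'c}$ whenever $y^0_{jc}=y^0_{j'c}$. Also, $\hat F_+$ and $\hat F_-$ differ only in the coordinates $d_\pm$.

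Define $y_{jc}=Y_{jc}/\omega_c$ if $\omega_c\ne0$, and $y_{jc}=0$ otherwise. This array has the required equalities.

Fix a test $(j,Z)$ and an accepting computation for it. Consider the sets $S$ consisting of $o$ and an encoding of this computation, for all settings of the trimming switches. Each $\lambda(S)$ is positive on $S$. By eqn. (6), the functions $\hat F_*$ and $\hat F_c$, $c\in Z$, take all sign patterns at these points. Lemma 3 gives a convex combination $p$ at which they all vanish.

At $p$, the numbers $\mu_\pm=\hat F_\pm(p)$ are positive, and $\hat F_j(p)$ has its prescribed sign. The coordinates $s_{j'}$ for $j'\ne j$ and $k_c$ for $c\notin Z$ are zero. Eqn. (10) gives $\omega_cp_{k_c}=\mu_{\epsilon_c}>0$ for $c\in Z$, and therefore

$$\hat F_j(p)=\mu_+\,y_j(Z^+)+\mu_-\,y_j(Z^-).$$

In a test of the first kind the coordinates $d_\pm$ vanish. Then $\mu_+=\mu_-$, and $y_j(Z)$ has the sign of $y^0_j(Z)$. In a test of the second kind the displayed sum is positive, so one of $y_j(Z^\pm)$ is positive. Hence $y$ is a weak solution, and Theorem 2 is proved. ∎

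### 4.5 Conclusion

A table can require that one of two sums be positive without disclosing which. Exponentially many such requirements can share the same constraints.

## 5. FORBIDDEN VALUES

The alternative just obtained can keep a sum out of a short interval. To place the interval, a scale of constants has to be fixed by signs alone.

**Definition.** An *avoidance system of order $\ell$* consists of:

- an array $x^0$ of integers in $[1,2^\ell]$;
- a family $\mathcal A$ of pairs $(c,u)$, with $c$ a column and $x^0_{jc}\ne u$ for every row $j$;
- a family $\mathcal B$ of pairs $(D,u)$, with $D$ a set of one to four columns.

Each $u$ is an integer in $[0,2^\ell]$. The numbers of rows and columns, and the sizes of circuits for the two families, are at most a fixed multiple of $\ell$. Put $\theta=20\ell+40$.

**Lemma 4.** For sufficiently large $\ell$, an avoidance system determines, in time $2^{O(\ell)}$, a triangular table on $O(\ell)$ constraints. Each entry is attached to at most one triple $(j,D,u)$ with $(D,u)\in\mathcal B$, and the following hold.

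(i) Let $x$ have entries in $(0,2^\ell]$ and be ordered like $x^0$ within each column, ties included. Suppose $x_{jc}-u$ has the sign of $x^0_{jc}-u$ for all $j$ and all $(c,u)\in\mathcal A$. Then the entries not attached to triples with $|x_j(D)-u|<2^{2\ell/3}$ are together realizable with nearly orthogonal gradients.

(ii) If the table is P-realizable, there is a real array $x$ such that:

- $x_{jc}=x_{j'c}$ whenever $x^0_{jc}=x^0_{j'c}$;
- for $(c,u)\in\mathcal A$, $x_{jc}>u-\theta$ if $x^0_{jc}>u$, and $x_{jc}<u+\theta$ if $x^0_{jc}<u$;
- $|x_j(D)-u|>1$ for all $j$ and all $(D,u)\in\mathcal B$.

**Proof.** A sum system with $B=2^\ell$ is formed. Replace each column $c$ by columns $c^+$ and $c^-$ on the two sides, with model entries $x^0_{jc}$ and $-x^0_{jc}$.

On each side add constant columns of values $\pm2^t$, $0\le t\le\ell$, called power columns. Let $[u]_\pm$ be the set of power columns on the indicated side which represents the signed integer $u$ in binary. On the positive side add also twenty constant tolerance columns, ten of value $1$ and ten of value $-1$.

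Let $\mathcal F_1$ consist of:

- all sets of constant columns with nonzero model sum;
- the sets $\{c^+,c^-,g\}$, with $g$ a tolerance column;
- the sets $\{c^+\}\cup[-u]_+$, with $(c,u)\in\mathcal A$.

For each $(D,u)\in\mathcal B$, let $\mathcal F_2$ contain the set with

$$Z^+=\{c^+:c\in D\}\cup[-u-\theta]_+,\qquad Z^-=\{c^-:c\in D\}\cup[u-\theta]_- .$$

Binary addition and comparison have circuits of linear size, so both families have circuits of size $O(\ell)$. Apply Theorem 2.

For (i), the array $y$ formed from $x$ in the same way is admissible. Condition (3) becomes

$$[x_j(D)-u]^2>16\,\theta q|P|\,2^\ell .$$

The right side is $O(\ell^32^\ell)$, which is below $2^{4\ell/3}$ for large $\ell$.

For (ii), take a weak solution $y$. Each constant column has one value in all rows, and this value has the model sign. Let $\zeta_+$ and $\zeta_-$ be the least magnitudes among the positive and negative tolerance columns, and let $\zeta=\max(\zeta_+,\zeta_-)$.

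Suppose $Z$ is a set of power columns with model sum zero, or $Z=\{c^+,c^-\}$. Adjoining a tolerance column of either sign shows that

$$|y_j(Z)|<\zeta.\tag{11}$$

Let $A_t$ be the value of the column $+2^t$ on the positive side. By eqn. (11), both columns $-2^t$ are within $\zeta$ of $-A_t$, and the other column $+2^t$ is within $2\zeta$ of $A_t$. Combining $+2^{t+1}$ with both columns $-2^t$ gives $|A_{t+1}-2A_t|<3\zeta$.

Put $\omega=A_\ell/2^\ell$. Downward induction gives $|A_t-2^t\omega|\le3\zeta$. Every power column is therefore within $5\zeta$ of $\omega$ times its model value.

Now combine a column $+16$ with the ten negative tolerance columns, and a column $-16$ with the ten positive ones. The prescribed signs give

$$10\zeta_\pm<16\omega+5\zeta .$$

Hence $\omega>0$ and $\zeta<4\omega$. Divide $y$ by $\omega$. Each $[u]_\pm$ then has a sum within $20(\ell+1)$ of $u$.

Put $x_{jc}=y_{jc^+}$. The first two assertions of (ii) follow directly. Since $|y_{jc^-}+x_{jc}|<4$ and $|D|\le4$, a test of the second kind has

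$$y_j(Z^+)\le x_j(D)-u-20,\qquad y_j(Z^-)\le u-x_j(D)-4 .$$

One of the left sides is positive, which proves the third assertion. ∎

## 6. THE ONE-UNKNOWN CASE

A single unknown already shows that ruling out a table may require reading exponentially many of its entries.

**Theorem 3.** There is a constant $c>0$ such that, for every sufficiently large $m$, some triangular table on $m$ constraints is not P-realizable, although every collection of at most $2^{cm}$ of its entries is realizable with nearly orthogonal gradients.

**Proof.** Take one row and one column, with $x^0=2^{\ell-1}$. Let $\mathcal A$ compare this entry with $2^{\ell-2}$ and $3\cdot2^{\ell-2}$. Let $\mathcal B$ forbid every integer in $[0,2^\ell]$.

If the table of Lemma 4 were P-realizable, there would be a number in $[0,2^\ell]$ at distance greater than 1 from all these integers. This is impossible.

On the other hand, fewer than $2^{\ell/3-2}$ entries are attached to fewer than that many integers $u$. The intervals of radius $2^{2\ell/3}$ about those integers have total length below $2^{\ell-1}$. Some $x$ strictly between $2^{\ell-2}$ and $3\cdot2^{\ell-2}$ avoids them all, and Lemma 4(i) realizes the chosen entries.

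The number of constraints is $O(\ell)$. Any larger number is reached by appending constraints whose sign is always positive and which do not alter the other signs. ∎

Each test of Ref. 1 reads at most $2m$ signs. By Theorem 3, no collection of valid tests, each reading polynomially many signs, rules out all impossible tables.

## 7. THE GENERAL CASE

### 7.1 Introduction

The exponential-time hypothesis asserts that, for some $s>0$, satisfiability of formulas with three literals per clause cannot be decided in time $O(2^{sV})$, where $V$ is the number of variables. By the sparsification lemma (Ref. 16), it excludes time $2^{o(N)}$ for formulas with $N$ clauses.

One further result is needed (Ref. 17). Any permutation of $W=2^\nu$ wires is a product of $2\nu-1$ stages, computable in polynomial time. Each stage exchanges some of the pairs of wires whose indices differ in one specified binary digit.

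**Theorem 4.** Assume the exponential-time hypothesis. No algorithm running in time $2^{o(m^3/\log m)}$ can distinguish complete triangular tables which are realizable with nearly orthogonal gradients from complete triangular tables which are not P-realizable.

The proof occupies the next two sections.

### 7.2 Arrangement of a Formula in an Array

Take a formula with $N$ clauses, $N$ large, and let $W=2^\nu$ be the least power of two with $W\ge4N$. Number clauses and wires from zero. The variables of clause $i$ are carried on wires $4i,4i+1,4i+2$.

Route the permutation which cycles through the occurrences of each variable and fixes the unused wires. Let $X_l[w]$ be the bit on wire $w$ after stage $l$, and identify the last layer with $X_0$. The stage equations can be satisfied exactly when $X_0$ gives all occurrences of each variable the same value.

Make three copies of every layer and require their equality. The stage, clause and equality conditions form fewer than $4\nu$ families. Each family has the form

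$$\phi_w\big(X^{(1)}_l[w],\ X^{(2)}_{l'}[w\oplus a],\ X^{(3)}_{l''}[w\oplus a']\big)=1\quad\text{for all }w.\tag{12}$$

Here $\oplus$ is digitwise addition modulo 2, and $l,l',l'',a,a'$ are fixed within the family. Each $\phi_w$ is a Boolean function of three bits, possibly constant.

Let $n$ be the least power of two with $n^3\ge4\nu W$. Then

$$n^3=\Theta(N\log N).\tag{13}$$

Cut each copy of each layer into blocks of $n$ consecutive wires. A block from copy $s$ is a *word of class $s$*.

Eqn. (12) splits into at most $n^2$ block conditions. Each reads one word of each of the classes 1, 2, 3, at positions $t$, $t\oplus d$, $t\oplus d'$ for $0\le t<n$. Each word occurs in at most three block conditions: one for a stage, one for clauses and one for equality. For each block condition introduce also a word of class 0.

Distribute the block conditions among $n$ rows, at most $n$ to a row. A word shares a row with fewer than $3n$ other words of its class. Greedy coloring therefore assigns each word one of $3n$ columns reserved for its class, so that distinct words in a row have distinct columns. Enter each word in its column in every row which uses it. Fill the vacant cells with new words.

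There are at most $12n^2$ words. Give them distinct nonzero labels of $n$ bits. Regard each word as an integer of $16n$ bits,

$$v=2^np+z,\qquad 0\le z<2^n,$$

with an unknown part $z$ and a known part $p$. For a block, $z$ holds its wire bits.

The known part contains the label. For a word of class 0 it also contains the three operand labels, the shifts $d,d'$, and the $8n$ bits describing the functions $\phi$. New words of class 0 have operand labels zero. All this fits in $14n$ bits, so $1\le p<2^{14n}$.

Call a quadruple $(v_0,v_1,v_2,v_3)$ of such $16n$-bit integers *bad* if $v_1,v_2,v_3$ have the labels named in $v_0$ and the condition described by $v_0$ fails at some position. The formula is satisfiable exactly when the unknown parts can be chosen so that no row contains a bad quadruple, with $v_s$ taken from class $s$.

The bad quadruples have a circuit of size $O(n)$. The failing position is an auxiliary input. Eleven selections of one bit out of $n$, each of size $O(n)$, read the three operands and the function at that position. The labels are compared directly.

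### 7.3 The Table

Put $\ell=256n$, $\Delta=2^{192n}$ and $\Delta_s=2^{16ns}\Delta$. A word $v$ of class $s$ is represented by $\Delta_sv$. The sum of one word from each class is thus $\Delta$ times their concatenation, and is less than $2^\ell$. Let $x^0$ be the array obtained with all unknown parts zero.

For each column $c$ of class $s$, let $\mathcal A$ contain

$$\big(c,\ \Delta_s(2^np-\tfrac12)\big),\qquad 1\le p<2^{15n}.$$

Let $\mathcal B$ contain the following pairs, with $0\le u\le2^\ell$.

(a) $(\{c\},u)$, where $c$ has class $s$ and $u$ is at distance at least $\Delta/16$ from every multiple of $\Delta_s$.

(b) $(D,u)$, where $D$ has one column of each class and $|u-\sum_s\Delta_sv_s|\le\Delta/2$ for some bad quadruple.

These families have circuits of size $O(n)$. Lemma 4 gives a table $T$ on $m=O(n)$ constraints in time $2^{O(n)}$.

*Suppose the formula is satisfiable.* Let $x$ represent a satisfying choice of the unknown parts. Distinct words have distinct known parts, so the column orders and the comparisons in $\mathcal A$ are those of $x^0$. Every sum is at distance at least $\Delta/16\ge2^{2\ell/3}$ from its forbidden values. By Lemma 4(i), all of $T$ is realizable with nearly orthogonal gradients.

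*Suppose $T$ is P-realizable.* Take $x$ from Lemma 4(ii). An entry of class $s$ with known part $p$ satisfies

$$\Delta_s(2^np-\tfrac12)-\theta<x_{jc}<\Delta_s(2^n(p+1)-\tfrac12)+\theta.\tag{14}$$

An integer nearest to it lies in $[0,2^\ell]$ and cannot be forbidden by (a). Hence $x_{jc}$ is within $\Delta/16+1/2$ of a unique multiple $\Delta_sv$. Since $\theta+\Delta/16+1/2<\Delta/2$, eqn. (14) shows that $v$ has known part $p$. Cells holding the same word have equal entries, so they yield the same $v$.

If a row contained a bad quadruple, the corresponding sum $x_j(D)$ would be within $\Delta/4+2$ of $\sum_s\Delta_sv_s$. The latter number lies in $[\Delta,2^\ell-\Delta]$. An integer nearest to $x_j(D)$ would then be forbidden by (b), contrary to Lemma 4(ii). The recovered words therefore satisfy the formula.

By eqn. (13), constructing $T$ takes time $2^{o(N)}$, and $m^3/\log m=O(N)$. An algorithm of the stated speed would decide satisfiability in time $2^{o(N)}$. This proves Theorem 4. ∎

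### 7.4 Conclusion

**Corollary.** Let $K=m2^{m-1}$ be the length of the table. Realizability and P-realizability are decidable in time $K^{O(\log^2K)}$. Under the exponential-time hypothesis, neither is decidable in time $K^{o(\log^2K/\log\log K)}$, and neither is NP-hard.

**Proof.** The time bounds restate Theorems 1 and 4. NP-hardness, together with the upper bound, would give a quasi-polynomial algorithm for satisfiability. ∎

## 8. CONCLUSIONS

The ruling out of sign patterns by short tests, as begun in Ref. 1, cannot be carried to completion. Some impossible tables contain no impossible collection of fewer than exponentially many entries. This statement is unconditional.

Under the exponential-time hypothesis, the exponent in the cost of an exact test lies between the orders $m^3/\log m$ and $m^3$. The remaining logarithmic factor has not been removed. The constants in the construction are large, and no claim is made about small $m$.

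These results concern the recognition of tables and do not imply that the active set is hard to find. In every table constructed here the desired active set can be read off one constraint at a time.

## REFERENCES

1. Das, A., *An Active-Constraint Logic for Nonlinear Programming*, Ph.D. Dissertation, Virginia Polytechnic Institute and State University, 1982.
2. Stickney, A., and Watson, L., "Digraph Models of Bard-Type Algorithms for the Linear Complementarity Problem," Mathematics of Operations Research 3, 1978.
3. Szabó, T., and Welzl, E., "Unique Sink Orientations of Cubes," IEEE Symposium on Foundations of Computer Science, 2001.
4. Gärtner, B., Morris, W. D., and Rüst, L., "Unique Sink Orientations of Grids," Algorithmica 51, 2008.
5. Gao, Y., Gärtner, B., and Lamperski, J., "A New Combinatorial Property of Geometric Unique Sink Orientations," arXiv:2008.08992.
6. Weber, S., and Gärtner, B., "A Characterization of the Realizable Matoušek Unique Sink Orientations," arXiv:2109.03666.
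7. Foniok, J., Gärtner, B., Klaus, L., and Sprecher, M., "Counting Unique-Sink Orientations," arXiv:1012.1573.
8. Klaus, L., *A Fresh Look at the Complexity of Pivoting in Linear Complementarity*, Dissertation, ETH Zürich, 2012.
9. Bokowski, J., and Sturmfels, B., "An Infinite Family of Minor-Minimal Nonrealizable 3-Chirotopes," Mathematische Zeitschrift 200, 1989.
10. Boege, T., Selover, J., and Zubkov, M., "Sign Patterns of Principal Minors of Real Symmetric Matrices," arXiv:2407.17826.
11. Mnëv, N. E., "The Universality Theorems on the Classification Problem of Configuration Varieties and Convex Polytopes Varieties," Lecture Notes in Mathematics 1346, Springer, 1988.
12. Shor, P. W., "Stretchability of Pseudolines Is NP-Hard," in *Applied Geometry and Discrete Mathematics*, American Mathematical Society, 1991.
13. Polishchuk, A., and Spielman, D. A., "Nearly-Linear Size Holographic Proofs," ACM Symposium on Theory of Computing, 1994.
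14. Papadimitriou, C. H., and Yannakakis, M., "On Limited Nondeterminism and the Complexity of the V-C Dimension," Journal of Computer and System Sciences 53, 1996.
15. Renegar, J., "On the Computational Complexity and Geometry of the First-Order Theory of the Reals, Part I," Journal of Symbolic Computation 13, 1992.
16. Impagliazzo, R., Paturi, R., and Zane, F., "Which Problems Have Strongly Exponential Complexity?" Journal of Computer and System Sciences 63, 2001.
17. Beneš, V. E., *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press, 1965; Waksman, A., "A Permutation Network," Journal of the ACM 15, 1968.

## (ABSTRACT)

With $m$ constraints satisfied as equalities, the projection multipliers of all trial active sets give a table of $m2^{m-1}$ signs. This work studies the problem of deciding whether a given table of strict signs comes from any choice of gradients.

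For every large $m$, a table is constructed which does not occur, although any $2^{cm}$ of its entries occur together, for an absolute constant $c>0$. Standard methods decide the problem in time $2^{O(m^3)}$. It is shown that, under the exponential-time hypothesis, time $2^{o(m^3/\log m)}$ is not sufficient. Under that hypothesis the problem is thus neither polynomial in the length of the table nor NP-hard. The same results hold for the unique sink orientations of P-matrix linear complementarity problems.
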